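# Lower Bounds for Possibilistic Normal Forms with Symbolic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boldrin and Sossai reduce every sentence of their first-order Dynamic Possibilistic Logic to a conjunction of weighted classical sentences. With $n$ numerical weights, $2^n$ conjuncts suffice. We determine how many are needed in the worst case when the weights are left symbolic. For the Łukasiewicz product the number is $2^{n^2-n\log_2 n+O(n)}$. If the equivalence must be derived without the numerical rules of the calculus, it is $2^{2^{2n/3+O(\log n)}}$, and a single left-continuous t-norm forces this growth. If the distributivity axioms are removed as well, three weights can require a tower of exponentials whose height is linear in the length of the sentence. The lower bounds apply to any representation of a sentence as a function of its weights and of a fixed list of classical sentences.

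## 1 INTRODUCTION

Dynamic Possibilistic Logic [Boldrin and Sossai 95] adds to possibilistic logic a negation and a connective $\otimes$ for merging sources. Its completeness proof rests on a normal form. By theorem 7 of that paper, every sentence of the first-order calculus DPL\* is equivalent to an *&-formula*
$$(\alpha_1\to L_1)\ \&\ \dots\ \&\ (\alpha_N\to L_N),$$
where the $L_i$ are classical. This is an ordinary possibilistic knowledge base, and the authors regard its computation as the act of merging the information.

The reduction steps which they display, namely $\otimes$red), $\neg$red) and their lemma 2, never inspect the numbers. The new classical formulae depend only on the old ones, and the new weights are terms in the old weights. The propositional merging rules in [Benferhat and Sossai 98, theorem 1] have the same property, for every t-norm. It is a useful property: sources can be merged once, and their reliabilities supplied or revised later. Bases with symbolic weights have also been studied in their own right [Cayrol, Dubois and Touazi 18]. Moreover, Boldrin and Sossai point out (par. 2.2, note 3) that dropping the numerical rules frees their calculus from the Łukasiewicz product.

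We ask what this generality costs. Without quantifiers it costs nothing in the worst case, since $2^n$ conjuncts always suffice for $n$ occurrences of weights. With quantifiers the worst cases are as follows.

| Equivalence required | Number of conjuncts |
|---|---|
| in DPL\*, for given numerical weights | $2^n$ |
| in DPL\*, for all values of the weights | $2^{n^2-n\log n+O(n)}$ |
| without numerical rules | $2^{2^{2n/3+O(\log n)}}$ |
| without numerical rules and distributivity | unbounded for $n=3$; a tower in the length |

The first row is elementary. The other three are our results, and we know of no earlier lower bounds for these normal forms. The second and third rows are already attained by monadic sentences with one quantifier. The main construction, for the third row, is a t-norm in which products of three factors encode arbitrary plane partitions.

The closest counting result we know in possibilistic logic is that of [Kuželka, Davis and Schockaert 16], on the VC dimension of a propositional base whose weights vary. Non-elementary bounds for other normal forms, in classical logic, appear in [Dawar et al. 07]. Several of our tools are borrowed. The use of one conjunct per cut resembles the max-min representation of piecewise linear functions in [Ovchinnikov 02]. Obtaining a non-additive order by breaking the ties of an additive one goes back to [Kraft, Pratt and Seidenberg 59]. Plane partitions are used to count t-norms on finite chains in [Saki and Faghihi 26]. Our difficulty is different, since all the relevant elements must be produced from logarithmically many weights, each used once.

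We fix the framework in par. 2, state the bounds in par. 3, and collect the proofs in par. 4. Logarithms are to base 2.

## 2 THE SYSTEM WITH SYMBOLIC WEIGHTS

### 2.1 THE SEMANTICS

We use the first-order language of DPL\*, with *weight letters* $a_1,a_2,\dots$ in place of the numerical constants. Formulae are built from atomic formulae, letters, $\mathbf 0$ and $\mathbf 1$ by means of $\neg$, $\&$, $\otimes$ and $\forall$. We abbreviate
$$A\to B=\neg(A\otimes\neg B),\qquad A\oplus B=\neg(\neg A\,\&\,\neg B),\qquad \exists xA=\neg\forall x\neg A.$$
A formula is *classical* if it contains no letters. It is a *weight term* if it contains no atomic formulae and no quantifiers. An *&-formula* is a conjunction $\&_{i\le N}(s_i\to L_i)$, where the $s_i$ are weight terms and the $L_i$ are classical sentences.

**Def. 1** *A scale is a bounded lattice with $0\ne1$, equipped with a commutative monoid operation $\times$ with unit $1$ and an order-reversing involution $\sim$, such that*
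$$x\times y\le z\iff x\le{\sim}(y\times{\sim}z).$$
*A weighting $v$ assigns to each letter an element of a given scale.*

We write All for the class of all scales, and Lin for the class of linearly ordered ones, also known as IMTL-chains. The scale Ł is $[0,1]$ with $x\times y=\max(0,x+y-1)$ and ${\sim}x=1-x$. Its subscale $\{0,1/k,\dots,1\}$ is $\text{Ł}_k$.

A weighting $v$ gives each sentence $A$ a value $U_v(A)(w)$ in each classical structure $w$. Atomic formulae have value $0$ or $1$, and $\neg,\&,\otimes,\forall$ are read as $\sim$, meet, $\times$ and infimum. By induction, each formula takes only finitely many values under $v$, so the infima exist. We write $v(s)$ for the value of a weight term. Thus $s\to L$ has value $1$ where $L$ holds and ${\sim}v(s)$ elsewhere.

On Ł, the function $U_v(A)$ is the least informative possibility distribution satisfying the corresponding sentence of DPL\* [Boldrin and Sossai 95, theorem 6].

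**Def. 2** *Let $\mathcal K$ be a scale or a class of scales, and let $A$ be a sentence.*

1. *$N_{\mathcal K}(A)$ is the least number of conjuncts of an &-formula $A'$ such that $U_v(A')=U_v(A)$ for every weighting $v$ in $\mathcal K$.*
2. *$Q_{\mathcal K}(A)$ is the least size of a set of classical sentences with the following property: two finite structures which agree on these sentences give $A$ the same value under every weighting in $\mathcal K$.*
3. *$N_{\mathcal K}(n)$ and $Q_{\mathcal K}(n)$ are the suprema of these numbers over all sentences with at most $n$ occurrences of letters.*

Clearly $Q_{\mathcal K}\le N_{\mathcal K}$. A lower bound on $Q_{\mathcal K}$ remains valid however the classical sentences are combined with the weights, so no additional connectives can circumvent it.

### 2.2 THE PROOF SYSTEMS

DPL\* contains the sequent rules of first-order multiplicative-additive linear logic, with cut and weakening. To these it adds three ingredients.

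- **Absorption:** from $\Gamma,B\vdash L,\Delta$ infer $\Gamma,B\vdash L\otimes B,\Delta$, for classical $L$.
- **Distributivity:** $(A\otimes C)\,\&\,(B\otimes C)\vdash(A\,\&\,B)\otimes C$, and $(\forall xA)\otimes C\dashv\vdash\forall x(A\otimes C)$ for $x$ not free in $C$.
- **Numerical rules**, which compare, multiply and negate constants as in Ł.

Without the numerical rules, the constants other than $\mathbf 0$ and $\mathbf 1$ behave as letters. We call the resulting calculus $\mathrm{DPL}^*_1$. Removing distributivity as well gives $\mathrm{DPL}^*_0$. A routine argument identifies their semantics.

**Theorem 1** *For sentences $A$ and $B$, the sequent $A\vdash B$ is derivable in $\mathrm{DPL}^*_1$ iff $U_v(A)\le U_v(B)$ for every weighting in* Lin. *The same holds for $\mathrm{DPL}^*_0$ and* All.

Hence $N_{\rm Lin}(A)$ and $N_{\rm All}(A)$ count the conjuncts of a smallest &-formula provably equivalent to $A$ in the respective calculus.

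## 3 THE SIZE OF NORMAL FORMS

### 3.1 THE ŁUKASIEWICZ PRODUCT

We first record that neither quantifiers alone nor symbolic weights alone take us beyond $2^n$.

**Theorem 2** *Let $A$ be a sentence with $n\ge1$ occurrences of letters.*

1. *Under any one weighting in a linear scale, $A$ agrees with an &-formula having at most $2^n$ conjuncts.*
2. *If $A$ has no quantifiers, then $N_{\rm All}(A)\le2^n$.*

*Some quantifier-free $A$ needs $2^n$ conjuncts under a single weighting in* Ł.

When both are present, the exponent becomes quadratic.

**Theorem 3** *Both $\log N_{\text{Ł}}(n)$ and $\log Q_{\text{Ł}}(n)$ are*
$$n^2-n\log n+O(n).$$
*For $k\ge2$ and $n\ge\lceil\log k\rceil$,*
$$(k+1)^{n-\lceil\log k\rceil}-1\le N_{\text{Ł}_k}(n)\le k(k+1)^n.$$
*The lower bounds on $N$ are attained by the sentence $\exists x\bigotimes_{i\le n}(a_i\to P_i(x))$.*

On a fixed finite Łukasiewicz scale, then, a symbolic base may need as many conjuncts as there are weightings, up to a constant factor.

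### 3.2 ARBITRARY PRODUCTS

For $h$ odd, consider the following sentence, which has $6h$ letters:
$$E_h=\exists x\ \bigotimes_{j=1}^{3}\ \neg\bigotimes_{i=1}^{2h}\bigl(a_{ji}\to P_{ji}(x)\bigr).$$
We state the main theorem.

**Theorem 4** *There is a scale $S$ on $[0,1]$, with the usual order and ${\sim}x=1-x$, such that for every odd $h$ and $n=6h$,*
$$N_S(E_h)\ge 2^{4^{n/3}/(2n)}-2.$$
*Moreover, there are constants $c,C>0$ such that, for $\mathcal K=S$ and for $\mathcal K={\rm Lin}$, and for all large $n$,*
$$c\,\frac{4^{n/3}}{n}\le\log Q_{\mathcal K}(n)\le\log N_{\mathcal K}(n)\le C\,4^{n/3}.$$

The product of $S$ is residuated, so it is a left-continuous t-norm. The order and the negation are those of DPL\*.

Without distributivity the number of weights gives no bound at all. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(d+1)=2^{\mathrm{tow}(d)}$. Length is the number of symbols after abbreviations are expanded, with each variable counted as one symbol.

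**Theorem 5** *Every sentence $A$ of length $\ell$ has $N_{\rm All}(A)\le\mathrm{tow}(\ell)$. For each $d\ge1$ there is a sentence $A_d$ of length $O(d)$, with three occurrences of letters, such that $Q_{\rm All}(A_d)\ge\mathrm{tow}(d)$.*

Notes:

1. By theorems 1 and 5, the normal form theorem of Boldrin and Sossai survives the removal of both groups of axioms, provided that terms are allowed as weights.
2. The lower bounds concern equivalence. We make no claim about translations, such as Skolemization, which preserve only some consequences.
3. Theorem 4 gives $\log\log N_{\rm Lin}(n)=2n/3+O(\log n)$. We have not closed the factor $n$ between its two bounds on $\log N_{\rm Lin}(n)$.

## 4 PROOFS OF THEOREMS

A *table* for a formula $A$ is a finite list of pairs $(L_j,s_j)$ with the following properties:

- each $s_j$ is a weight term, and each $L_j$ is classical, with its free variables among those of $A$;
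- exactly one $L_j$ holds in each structure under each assignment;
- $L_j,A\vdash s_j$ and $L_j,s_j\vdash A$ are derivable in $\mathrm{DPL}^*_0$.

**Lemma 1** *Every formula of length $\ell$ has a table with at most $\mathrm{tow}(\ell)$ pairs.*

**Proof** We use induction on the formula. For an atomic formula $P$ take $(P,\mathbf 1)$ and $(\neg P,\mathbf 0)$. For a letter or constant $s$ take $(\mathbf 1,s)$.

Let $(L_j,s_j)$ and $(M_k,t_k)$ be tables for $A$ and $B$. For $\neg A$ take the pairs $(L_j,\neg s_j)$. For $A\circ B$, where $\circ$ is $\&$ or $\otimes$, take the pairs $(L_j\otimes M_k,\ s_j\circ t_k)$. The required sequents follow from the rules of the connective and weakening.

For $\forall xA$ take, for each nonempty set $J$ of indices,
$$L_J=\bigl(\&_{j\in J}\exists xL_j\bigr)\ \&\ \forall x\bigoplus_{j\in J}L_j,\qquad s_J=\&_{j\in J}s_j.$$
For $j\in J$ the quantifier rules give $\exists xL_j,\forall xA\vdash s_j$. Hence $L_J,\forall xA\vdash s_J$. Conversely, $L_j,s_J\vdash A$ for each $j\in J$, so $\forall x\bigoplus_{j\in J}L_j,\ s_J\vdash A$. Hence $L_J,s_J\vdash\forall xA$.

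A binary connective multiplies the sizes of the tables, and a quantifier at most exponentiates the size. This gives the bound. □

**Proof of theorem 1** The rules of linear logic and weakening are sound in every scale. In absorption, $L$ has value $0$ or $1$. In the first case the conclusion says the same as the premise, and in the second it follows from $B\vdash B$. Distributivity is sound in linear scales, because infima are attained and $\times$ is monotone.

For completeness, note that absorption yields $L\vdash L\otimes L$ for classical $L$. Contraction is therefore available for classical formulae, on the left and, through negation, on the right. So every classically valid sequent of classical formulae is derivable.

In either calculus, the formulae modulo interderivability form a scale. In $\mathrm{DPL}^*_1$, negating the first distributivity law gives
$$x\to(y\vee z)=(x\to y)\vee(x\to z).$$
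Taking $x=y\vee z$ gives $(z\to y)\vee(y\to z)=1$. A scale satisfying this identity is a subdirect product of linear scales [Esteva and Godo 01]. In both calculi, therefore, an inequality between weight terms which holds throughout the relevant class is derivable.

Assume that $U_v(A)\le U_v(B)$ throughout that class, and take tables $(L_j,s_j)$ and $(M_k,t_k)$ for $A$ and $B$. If $L_j\otimes M_k$ is unsatisfiable, it derives $\mathbf 0$. Otherwise, evaluation in one of its models shows that $v(s_j)\le v(t_k)$ for all $v$, so $s_j\vdash t_k$. In either case $L_j\otimes M_k,A\vdash B$. The left rule for $\oplus$ and a cut with the valid classical sentence $\bigoplus_{j,k}(L_j\otimes M_k)$ give $A\vdash B$. □

For the upper bounds in theorems 2–4 we may suppose that $A$ has exactly $n\ge1$ letters, each occurring once. Indeed, repeated letters can be renamed and identified again afterwards, and further letters can be added by conjuncts $a\to\mathbf 1$. On linear scales we may also put $A$ in prenex form $\Pi B$, with prefix $\Pi$ and matrix $B$. The usual transformations are valid, since extrema are attained and the connectives are monotone or antitone. They duplicate no letter.

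Let $u$ be a quantifier-free formula and $X$ a nonempty set of its letters. Delete from $u$ every subformula containing no letter of $X$, and suppress each binary connective left with one argument. Call the resulting term $u|X$. Let $t$ be the restriction of $B$ to all its letters, and put
$$T=\{\mathbf 0,\mathbf 1\}\cup\{t|X:X\neq\emptyset\},\qquad |T|=2^n+1.$$

Give truth values to the atomic formulae of $B$, and simplify by $\neg\mathbf 0=\mathbf 1$, $\neg\mathbf 1=\mathbf 0$, $\mathbf 0\circ s=s\circ\mathbf 0=\mathbf 0$ and $\mathbf 1\circ s=s\circ\mathbf 1=s$. By induction on $B$, the result belongs to $T$. We call it the *reduct* of $B$ for those truth values.

A *cut* of a weighting $v$ is a set $\{s\in T:v(s)\le\theta\}$, where $\theta<1$ is an element of the scale.

**Lemma 2** *Let $V$ be a class of weightings in linear scales, having $N$ distinct cuts in total. Some &-formula with $N$ conjuncts agrees with $A$ under every weighting in $V$.*

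**Proof** For each cut $C$, let $M_C$ be a Boolean combination of the atomic formulae of $B$ which holds iff the reduct lies outside $C$. Take the conjunct
$$\Bigl(\neg\bigoplus_{s\in C}s\Bigr)\to\Pi M_C.$$
Its value is $1$ where $\Pi M_C$ holds, and $\mu_C=\max_{s\in C}v(s)$ elsewhere.

Fix $v\in V$ and a structure, and let $\theta$ be the value of $A$. Since extrema are attained, $\theta>\mu$ iff the prefix $\Pi$, applied to the relation "$B$ has value $>\mu$", yields a true statement.

If $B$ has value $>\mu_C$, then $M_C$ holds. So $\theta>\mu_C$ implies $\Pi M_C$, and every conjunct has value at least $\theta$.

If $\theta<1$, let $C$ be the cut of $v$ at $\theta$. Then $M_C$ says exactly that $B$ has value $>\theta$, so $\Pi M_C$ fails. This conjunct has value $\mu_C\le\theta$. □

The next lemma is a converse. Let $B$ be quantifier-free, with propositional atoms $p_1,\dots,p_m$. For $X\subseteq\{1,\dots,m\}$, let $B_X$ result from replacing $p_i$ by $\mathbf 0$ if $i\in X$, and by $\mathbf 1$ otherwise. Put
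$$B^{\exists}=\exists x\,B(P_1(x),\dots,P_m(x)),\qquad B^{\forall\exists}=\forall y\exists x\,B(R_1(y,x),\dots,R_m(y,x)).$$

**Lemma 3** *Let $\mathcal K$ consist of linear scales, and let $\Sigma$ be a set of subsets of $\{1,\dots,m\}$. Let $\mathcal C$ be a family of nonempty proper subsets of $\Sigma$, each of the form*
$$C=\{X\in\Sigma:v_C(B_X)\le\theta_C\}$$
*for some weighting $v_C$ in $\mathcal K$. Then*
$$N_{\mathcal K}(B^\exists)\ge|\mathcal C|,\qquad Q_{\mathcal K}(B^{\forall\exists})\ge2^{-m}|\mathcal C|-1.$$

**Proof** Let $w_C$ be the structure with domain $C$ in which $P_i(X)$ fails iff $i\in X$. Then
$$U_{v_C}(B^\exists)(w_{C'})\le\theta_C\iff C'\subseteq C.\tag{1}$$
Suppose that $\&_i(s_i\to L_i)$ is equivalent to $B^\exists$ over $\mathcal K$. Since $C$ is proper, $\theta_C<1$. By (1) with $C'=C$, there is an index $i=i(C)$ such that $L_i$ fails in $w_C$ and ${\sim}v_C(s_i)\le\theta_C$.

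If $i(C')=i(C)$, then this conjunct also has value at most $\theta_C$ in $w_{C'}$ under $v_C$. So $C'\subseteq C$ by (1), and symmetrically $C\subseteq C'$. Thus $C\mapsto i(C)$ is injective, which proves the first bound.

For the second, choose a subfamily $\mathcal C_0$ of $r\ge2^{-m}|\mathcal C|$ sets of equal cardinality. Given a nonempty $\mathcal D\subseteq\mathcal C_0$, take a sufficiently large finite domain. Choose a map $y\mapsto C_y$ onto $\mathcal D$ and, for each $y$, a map $x\mapsto X_{y,x}$ onto $C_y$. Let $R_i(y,x)$ fail iff $i\in X_{y,x}$.

For $C\in\mathcal C_0$, the value of $B^{\forall\exists}$ in this structure under $v_C$ is at most $\theta_C$ iff some member of $\mathcal D$ is contained in $C$, that is, iff $C\in\mathcal D$. The classical sentences must therefore distinguish $2^r-1$ structures, so there are at least $r-1$ of them. □

**Proof of theorem 2** The cuts of one weighting are nested, contain $\mathbf 0$ and omit $\mathbf 1$. There are at most $2^n$ of them, and lemma 2 gives the first statement.

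If $A$ is quantifier-free, take the conjunct $\neg s\to L_s$ for each $s\in T\setminus\{\mathbf 1\}$, where $L_s$ says that the reduct is not $s$. The simplifications defining reducts hold in every scale, so this proves the second statement.

Finally, with $v(a_i)=2^{-i}$ in Ł, the sentence $p_0\,\&\,\bigotimes_{i=1}^n(a_i\to p_i)$ takes $2^n$ values below $1$. An &-formula with $N$ conjuncts takes at most $N$ such values. □

**Proof of theorem 3**

*Lower bounds.* Let $B=\bigotimes_{i\le n}(a_i\to p_i)$, and let $\Sigma$ contain all subsets of $\{1,\dots,n\}$. Writing $\alpha_i=v(a_i)$, we have
$$v(B_X)=\max\Bigl(0,\,1-\sum_{i\in X}\alpha_i\Bigr).$$
The number of Boolean linear threshold functions of $n$ variables is $2^{n^2-n\log n+O(n)}$ ([Kahn, Komlós and Szemerédi 95, section 4]; see also [Baldi and Vershynin 19, par. 1.4]). Complementing the variables with negative coefficients identifies at most $2^n$ functions with one another. So the same estimate holds for nonconstant threshold functions with nonnegative coefficients.

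After rescaling, such a function is the indicator of $\{X:\sum_{i\in X}\alpha_i\ge\gamma\}$, where $\sum_i\alpha_i=1$ and $0<\gamma\le1$. This set is $\{X:v(B_X)\le1-\gamma\}$, and lemma 3 gives both lower bounds for Ł.

On $\text{Ł}_k$, let $b=\lceil\log k\rceil$ and $\alpha_i=2^{i-1}/k$ for $i\le b$. Choose the other weights freely, and take $\theta=0$. Subsets of the first $b$ weights realize every sum $j/k$ with $0\le j<k$. A further weight $c/k$ brings exactly $c$ of these sums to $1$ or above. Hence the $(k+1)^{n-b}$ choices give distinct sets. All are proper and at most one is empty, so lemma 3 applies.

*Upper bounds.* On $\text{Ł}_k$ there are $k(k+1)^n$ choices of the $n$ weights and of $\theta<1$. Lemma 2 gives the stated bound.

On Ł, associate with each term $u|X$ the affine function of $\alpha$ obtained by reading $\neg$ as $1-x$ and *both* binary connectives as $x+y-1$. For a subterm $u$ of $t$ with $n(u)$ letters, let $F_u$ consist of these functions and the constants $0$ and $1$. Thus $|F_u|\le2^{n(u)}+1$. Consider the following affine functions of $(\alpha,\theta)$:

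- $f'-f''$, for each subterm $u'\,\&\,u''$ and all $f'\in F_{u'}$, $f''\in F_{u''}$;
- $f'+f''-1$, for each subterm $u'\otimes u''$ and all $f'\in F_{u'}$, $f''\in F_{u''}$;
- $f-\theta$, for all $f\in F_t$.

We claim that their signs determine, for each $u$ and $X$, a member of $F_u$ whose value is $v(u|X)$. This follows by induction on $u$. Letters and negations are immediate. At a binary node we have $F_{u'},F_{u''}\subseteq F_u$, which settles the case where $X$ meets only one argument. Otherwise, let $f'$ and $f''$ be the functions found for the two arguments. For $\&$, a sign selects the smaller. For $\otimes$, a sign selects $0$ or $f'+f''-1$. When the latter is positive, neither $f'$ nor $f''$ is the constant $0$, and so $f'+f''-1\in F_u$. This proves the claim. The third group of signs then determines the cut.

The sum of $2^{n(u)}$ over the binary nodes of $t$ is at most $2^{n+1}-4$. This follows by induction from $(2^p-2)(2^q-2)\ge0$ for $p,q\ge1$. Each binary node contributes at most $\frac94\,2^{n(u)}$ functions, so our list has at most $H=6\cdot2^n$ members.

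By the standard count of faces of a hyperplane arrangement, $H$ affine functions in $d=n+1$ variables have at most
$$\sum_{i\le d}2^i\binom Hi\le(2eH/d)^d=2^{n^2-n\log n+O(n)}$$
sign vectors. Lemma 2 completes the proof. □

We now construct the scale for theorem 4. Let $\mathcal X_h$ be the set of $h$-element subsets of $\{1,\dots,2h\}$, ordered linearly by $\nu(X)=\sum_{i\in X}2^i$. A *block* is a pair $\lambda=(h,W)$, where $h$ is odd and $W\subseteq\mathcal X_h^3$ is upward closed in the product order. There are countably many blocks.

**Lemma 4** *There is a scale $S$ on $[0,1]$, with the usual order and ${\sim}x=1-x$, which has the following property. For each block $(h,W)$ there are elements $\gamma_{ji}\in S$ such that, for all $X_1,X_2,X_3\in\mathcal X_h$,*
$$\prod_{j=1}^3{\sim}\prod_{i\in X_j}\gamma_{ji}=0\iff(X_1,X_2,X_3)\in W,$$
*where the products are taken in $S$.*

**Proof** We build a phase space whose facts are linearly ordered.

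*The monoid.* For each block $\lambda$ choose $\tau_1^\lambda,\tau_2^\lambda\in(0,1/2)$, so that all these numbers together with $1$ are linearly independent over $\mathbb Q$. Put $\tau_3^\lambda=1-\tau_1^\lambda-\tau_2^\lambda$.

Each block has its own generators $e_{jX}$ and $g_{ji}$, for $1\le j\le3$, $X\in\mathcal X_h$ and $1\le i\le2h$. We omit the superscript $\lambda$ where possible. Let $M$ be the free commutative monoid on all these generators. Define an additive degree on $M$ by
$$|e_{jX}|=\tau_j,\qquad|g_{ji}|=(1-\tau_j)/h.$$
Call a monomial *critical* if its degree is $1$.

*The critical monomials.* We claim that these are exactly the following monomials, with all factors taken from one block:
$$\text{(I)}\quad e_{1X_1}e_{2X_2}e_{3X_3},\qquad\qquad\text{(II)}\quad e_{jX}\,g_{ji_1}\cdots g_{ji_h}.$$
Repetitions are allowed in (II). Both types have degree $1$.

Conversely, suppose that a critical monomial has, in block $\lambda$, $p_j$ factors of the form $e_{jX}$ and $q_j$ factors of the form $g_{ji}$. This block contributes $\sum_jc_j\tau_j$ to the degree, where
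$$c_j=p_j+\frac{q_1+q_2+q_3-q_j}{h}.$$
Linear independence forces $c_1=c_2=c_3=:c^\lambda$ in each block, and $\sum_\lambda c^\lambda=1$.

If there were no $e$-factor at all, each block would have $q_1=q_2=q_3$ and $c^\lambda=2q_1/h$. But a sum of fractions with even numerators and odd denominators cannot be $1$. So some block has an $e$-factor, say $p_1\ge1$. Then $c^\lambda=1$, no other block occurs, $p_1=1$ and $q_2=q_3=0$. Finally, $p_2+q_1/h=p_3+q_1/h=1$ leaves only (I) and (II).

*The inconsistent set.* Define a second additive function by $\delta(e_{jX})=\nu(X)$ and $\delta(g_{ji})=-2^i$. Let $\bot\subseteq M$ consist of:

- all monomials of degree greater than $1$;
- the monomials of type (I) with $(X_1,X_2,X_3)\in W$;
- the monomials of type (II) with $\delta\ge0$.

Since generators have positive degree, $\bot$ is an ideal. The list of critical monomials gives the following property.

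(∗) *If $e_{jX}r$ is critical, then the critical multiples of $r$ are exactly the monomials $e_{jX'}r$ with $X'\in\mathcal X_h$, in the same block. The set of $X'$ for which $e_{jX'}r\in\bot$ is upward closed.*

For $G\subseteq M$ let $G^\perp=\{m:mG\subseteq\bot\}$. The *facts* are the sets $G=G^{\perp\perp}$. Under inclusion, with ${\sim}G=G^\perp$ and $G\times H=(GH)^{\perp\perp}$, they form an involutive commutative residuated lattice [Girard 87]. As $\bot$ is a proper ideal, the unit is $M$ and the least fact is $\bot\ne M$. So the facts form a scale. Writing $[m]=\{m\}^{\perp\perp}$, we have $[m]\times[m']=[mm']$, and $[m]=0$ iff $m\in\bot$.

*The facts are linearly ordered.* Every fact is an intersection of sets $\{m\}^\perp$, so it suffices to show that these sets are nested. If they are not, there are monomials with
$$mr\in\bot,\quad m'r'\in\bot,\quad m'r\notin\bot,\quad mr'\notin\bot.$$
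The first two have degree at least $1$, and the last two have degree at most $1$. The two pairs have the same total degree, so all four products are critical. In particular $|m|=|m'|$ and $|r|=|r'|$. Since $m\ne m'$ and $r\ne r'$, none of $m,m',r,r'$ is the empty monomial.

Suppose that one of these four is a single $e$-generator. By symmetry we may take $m=e_{jX}$. By (∗), $m'=e_{jX'}$ for some $X'$. Then (∗) for $r$ gives $X>X'$, whereas (∗) for $r'$ gives $X'>X$, a contradiction.

Otherwise none of the four products has type (I), because every factorization of such a monomial into two nonempty parts has a single $e$-generator as one part. All four thus have type (II), and
$$0\le\delta(mr)+\delta(m'r')=\delta(m'r)+\delta(mr')<0,$$
again a contradiction.

*Negation.* Let $X\in\mathcal X_h$, $g=\prod_{i\in X}g_{ji}$ and $e=e_{jX}$. We show that
$${\sim}[g]=[e].\tag{2}$$
Since $\delta(eg)=0$, we have $e\in\{g\}^\perp$, and so $[e]\subseteq\{g\}^\perp={\sim}[g]$.

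For the converse take $m\in\{g\}^\perp$ and $r\in\{e\}^\perp$. We must show that $mr\in\bot$. We have $|m|\ge\tau_j$ and $|r|\ge1-\tau_j$, and we are done unless both are equalities. In that case $mg$ is critical, so $m=e_{jX'}$ by (∗). Since $mg\in\bot$, we have $X'\ge X$. Now $er$ is critical and lies in $\bot$, so (∗) gives $mr\in\bot$. This proves (2).

Put $\gamma_{ji}=[g_{ji}]$. By (2), the product in the statement is $[e_{1X_1}e_{2X_2}e_{3X_3}]$, which is $0$ iff $(X_1,X_2,X_3)\in W$.

*Passing to $[0,1]$.* The elements $\gamma_{ji}$ of all blocks generate a countable linear scale. Every countable IMTL-chain embeds in an IMTL-chain on $[0,1]$ with the usual order [Esteva et al. 02]. Finally, the increasing bijection $x\mapsto(x+1-{\sim}x)/2$ carries the involution of that chain to $1-x$. □

**Proof of theorem 4**

*Lower bounds.* Let $h$ be odd and $n=6h$. Put
$$B=\bigotimes_{j=1}^3\neg\bigotimes_{i=1}^{2h}(a_{ji}\to p_{ji}),$$
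so that $B^\exists=E_h$. Take $\Sigma=\mathcal X_h^3$, where a triple specifies the false atoms in the three groups. For a block $(h,W)$, let $v(a_{ji})={\sim}\gamma_{ji}$. By lemma 4, $\{X\in\Sigma:v(B_X)\le0\}=W$. So lemma 3 applies to the family of all nonempty proper upward closed subsets of $\Sigma$.

Let $K=\binom{2h}{h}\ge4^h/(2\sqrt h)$. Group the $K^3$ triples according to the sum of the ranks of their coordinates. There are at most $3K$ groups, each an antichain, so some antichain has size at least
$$K^2/3\ge16^h/(12h)=4^{n/3}/(2n).$$
Distinct subsets of an antichain generate distinct upward closed sets. Hence the family has at least $2^{4^{n/3}/(2n)}-2$ members.

Lemma 3 gives the bound on $N_S(E_h)$. It also gives $\log Q_S(n)=\Omega(4^{n/3}/n)$ for large $n\equiv6\pmod{12}$. Monotonicity in $n$ extends this to all large $n$, and $Q_{\rm Lin}\ge Q_S$.

*Upper bound.* We count the cuts arising from all linear scales, for $n\ge2$. Descend from the root of $t$, as long as possible, to an immediate subterm with more than $n/2$ letters. The descent ends at a binary subterm $u=u_1\circ u_2$. Let $I_1$ and $I_2$ be the sets of letters of $u_1$ and $u_2$, and let $I_3$ contain the remaining letters. Each $I_j$ has at most $n/2$ elements.

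Fix $v$ and $\theta$, and write $X_j=X\cap I_j$. For $j=1,2$ put $z_j(X_j)=v(u_j|X_j)$, with $z_j(\emptyset)=1$. Whenever $X_1\cup X_2\ne\emptyset$,
$$v(t|X)=\varphi_{X_3}\bigl(z_1(X_1)\circ z_2(X_2)\bigr).$$
Here $\varphi_{X_3}$ is a composition of maps $z\mapsto z\wedge c$, $z\mapsto z\times c$ and $\sim$, taken along the path from $u$ to the root. The number of negations on this path does not depend on $X_3$. So the sets $D(X_3)=\{z:\varphi_{X_3}(z)\le\theta\}$ are all initial segments, or all final segments, of the scale. In particular they are nested.

Order the subsets of $I_3$ by decreasing $D(X_3)$. For $j=1,2$, order the subsets of $I_j$ by increasing $z_j$ in the first case, and by decreasing $z_j$ in the second. Break ties arbitrarily. The triples with $z_1(X_1)\circ z_2(X_2)\in D(X_3)$ then form a downward closed subset of a product of three chains.

The cut is determined by this subset, by the three orders, and by its members $t|X$ with $X\subseteq I_3$. The last two items admit $2^{O(n2^{n/2})}$ possibilities.

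It remains to count downward closed sets. Let $p\le q\le r$ be the lengths of the chains, so that $pqr=2^n$, and put $\rho=r/q\ge1$. Such a set consists of $p$ staircases in a $q\times r$ rectangle. Their number is therefore at most
$$\binom{q+r}{q}^{p}\le(2e\rho)^{pq}.$$
Since $(pq)^3\le p^2q^4=4^n/\rho^2$, the logarithm of this number is at most
$$4^{n/3}\rho^{-2/3}\log(2e\rho)=O(4^{n/3}).$$
There are thus $2^{O(4^{n/3})}$ cuts, and lemma 2 applies. □

**Proof of theorem 5** If $(L_j,s_j)$ is a table for $A$, then $A$ agrees with $\&_j(\neg s_j\to\neg L_j)$ in every scale. Lemma 1 gives the upper bound.

For the lower bound, let $F$ be the free lattice on three generators. We use two results of Whitman (see [Freese, Ježek and Nation 95, chapter I]):

- $F$ contains a free sublattice on any finite number of generators.
- A finite subset of a free lattice, with at least two elements, freely generates a free sublattice if none of its elements lies below the join, or above the meet, of the others.

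Let $F_0$ be the set of generators, and let $F_{l+1}$ consist of all meets and all joins of nonempty subsets of $F_l$. Suppose that $F_l$ contains free generators $x_1,\dots,x_m,y_1,\dots,y_m,z$ of a sublattice, with $m\ge2$. For each $J\subseteq\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$ put
$$f_J=\bigwedge_{i\in J}x_i\ \vee\ \Bigl(z\wedge\bigvee_{i\in J}y_i\Bigr)\in F_{l+3}.$$

Map this sublattice to $\{0,1\}$ by sending exactly the generators $x_i$ with $i\in J$ to $1$. Then $f_J$ goes to $1$, and every other $f_{J'}$ goes to $0$. Next send exactly $z$ and the $y_i$ with $i\notin J$ to $1$. Then $f_J$ goes to $0$, and every other $f_{J'}$ goes to $1$. By Whitman's criterion, the $f_J$ are again free generators.

For large $r$, this step turns $r$ free generators into at least $2^{r/3}$, and two steps give at least $2^r$. Starting from a sufficiently large free sublattice, we obtain a constant $l_0$ such that
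$$|F_l|\ge\mathrm{tow}(d+1)\qquad\text{for } l=l_0+6(d+1).$$

We next place $F$ inside a scale. Stack $\{0\}$, $F$, an order-dual copy of $F$, and $\{1\}$ in this order, and let $\sim$ be the evident reflection. Let $\varepsilon$ be the least element of $F$. Make $1$ the unit, and for $x,y\ne1$ put
$$x\times y=\begin{cases}0&\text{if }x\le{\sim}y,\\ \varepsilon&\text{otherwise.}\end{cases}$$
This operation is commutative. It is associative, because every product of three elements other than $1$ is $0$. For all $x$ and $y$ we have $x\times y=0$ iff $x\le{\sim}y$. Hence both sides of the condition in def. 1 say that $x\times y\times{\sim}z=0$, and we have a scale.

Let $v$ send $a_1,a_2,a_3$ to the generators of $F$, and put
$$A_d=\forall x_1\exists y_1\cdots\forall x_l\exists y_l\ \bigoplus_{j=1}^3\bigl(a_j\ \&\ P_j(x_1,y_1,\dots,x_l,y_l)\bigr).$$
This sentence has length $O(d)$.

By repeating arguments, any element of $F_l$ can be written as a complete $b$-ary tree of depth $2l$, for some finite $b$. The levels alternate between meets and joins, beginning with a meet, and the leaves carry generators. On the domain $\{1,\dots,b\}$, let $P_j$ hold at the addresses of the leaves carrying the $j$-th generator. The value of $A_d$ in this structure is the given element.

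Thus $A_d$ takes at least $\mathrm{tow}(d+1)$ values on finite structures under $v$. Distinguishing these structures requires at least $\mathrm{tow}(d)$ classical sentences. □

## References

[Baldi and Vershynin 19] P. Baldi, R. Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM J. Math. Data Sci.* 1, 2019. arXiv:1803.10868.

[Benferhat and Sossai 98] S. Benferhat, C. Sossai. Merging uncertain knowledge bases in a possibilistic logic framework. *Proc. UAI*, 1998. arXiv:1301.7359.

[Boldrin and Sossai 95] L. Boldrin, C. Sossai. An algebraic semantics for possibilistic logic. *Proc. UAI*, 1995. arXiv:1302.4931.

[Cayrol, Dubois and Touazi 18] C. Cayrol, D. Dubois, F. Touazi. Symbolic possibilistic logic: completeness and inference methods. *J. Logic Comput.* 28, 2018.

[Dawar et al. 07] A. Dawar, M. Grohe, S. Kreutzer, N. Schweikardt. Model theory makes formulas large. *Proc. ICALP*, 2007.

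[Esteva and Godo 01] F. Esteva, L. Godo. Monoidal t-norm based logic: towards a logic for left-continuous t-norms. *Fuzzy Sets and Systems* 124, 2001.

[Esteva et al. 02] F. Esteva, J. Gispert, L. Godo, F. Montagna. On the standard and rational completeness of some axiomatic extensions of the monoidal t-norm logic. *Studia Logica* 71, 2002.

[Freese, Ježek and Nation 95] R. Freese, J. Ježek, J. B. Nation. *Free Lattices*. American Mathematical Society, 1995.

[Girard 87] J.-Y. Girard. Linear logic. *Theoret. Comput. Sci.* 50, 1987.

[Kahn, Komlós and Szemerédi 95] J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8, 1995.

[Kraft, Pratt and Seidenberg 59] C. Kraft, J. Pratt, A. Seidenberg. Intuitive probability on finite sets. *Ann. Math. Statist.* 30, 1959.

[Kuželka, Davis and Schockaert 16] O. Kuželka, J. Davis, S. Schockaert. Learning possibilistic logic theories from default rules. *Proc. IJCAI*, 2016. arXiv:1604.05273.

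[Ovchinnikov 02] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43, 2002.

[Saki and Faghihi 26] A. Saki, U. Faghihi. The growth and enumeration of triangular norms on finite chains. arXiv:2612.01228, 2026.
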